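# Secure Identification over Poisson Wiretap Channels with Intersymbol Interference: Capacity and Critical Peak Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In molecular communication, molecules arrive with random delays, which leads to a discrete-time Poisson channel (DTPC) with intersymbol interference (ISI). Labidi, Gholamian, Zhao, Deppe and Boche gave the randomized identification (RI) capacity of the memoryless DTPC and the secure RI (SRI) capacity of its degraded wiretap version, and left ISI open. We determine both capacities for all nonzero, nonnegative, summable impulse responses, under an average power constraint and a finite or infinite peak constraint. No degradedness is assumed. The eavesdropper listens for unlimited time, and her channel need only be known to lie in a compact set.

To each eavesdropper we attach a critical peak power, given by a variational formula that does not involve the average power. If the peak power exceeds this value for every eavesdropper in the set, the SRI capacity equals the Shannon capacity of the main channel. A strong converse then holds, and errors and leakage decay exponentially at every smaller rate. Otherwise, not even two messages can be identified with small errors and leakage, at any blocklength. We evaluate the threshold for several channel classes. An example shows that full capacity can be reached against an eavesdropper who has no dark current and a larger gain at every frequency.

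## I. Introduction

In molecular communication, a sender controls a release rate and a receiver counts arriving molecules. Diffusion spreads the arrivals over many slots. The counts are therefore modeled by a linear filter followed by a Poisson channel [7], and the filter typically has infinite length.

Many applications only ask whether one particular event has occurred. This is the identification problem of Ahlswede and Dueck [3], in which randomized encoding supports doubly exponentially many messages. Ahlswede and Zhang [5] proved a dichotomy for finite memoryless wiretap channels: the secure identification capacity equals the capacity of the main channel if the secrecy capacity is positive, and vanishes otherwise. Boche and Deppe [6] treated compound channels.

The closest work is that of Labidi et al. [1], which builds on [2]. It gives the RI capacity of the memoryless DTPC under peak and average power constraints, and the dichotomy for the degraded memoryless discrete-time Poisson wiretap channel (DTPWC). Its conclusions pose the extension to ISI. Earlier identification results for Poisson channels with ISI [8], [9] concern deterministic encoding without secrecy.

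With ISI, the two receivers are usually not ordered by degradation, so one must also decide which side of the dichotomy a channel lies on. For memoryless channels, the secrecy capacity vanishes exactly when the eavesdropper is less noisy [10]. Poisson secrecy capacities without ISI are known in the degraded case [11], [12] and in the continuous-time more capable case [13]. Kim, Nachman and El Gamal [14] evaluated the less noisy condition for the continuous-time Poisson channel without ISI.

We prove the following for nonzero, nonnegative, summable impulse responses and an eavesdropper with unlimited observation time.

1. The RI capacity equals the Shannon capacity, with a strong converse (Theorem 2). Infinite memory, zero dark current and unlimited peak power are allowed.
2. The dichotomy holds for every compact set of eavesdroppers, and a critical peak power decides which case occurs (Theorem 5). This is the main result.
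3. A form of the dichotomy persists at every leakage level, up to an arbitrarily small increase of the errors (Theorem 6).
4. A comparison of signal-to-noise ratios, frequency by frequency, is sufficient for secure identification. It is necessary for two classes of cascaded channels, but not in general (Theorem 7 and Example 8).

The formula for the threshold comes from a duality that makes the comparison of two Fisher informations linear in the input. We also use several known tools: the coloring construction of [4], [5], additive secret sharing, and resolvability [16] in the forms given in [17], [18]. The secrecy converse uses the telescoping familiar from [10] and the link between $\chi^2$-divergence and the less noisy order in [15]. No result of [1] is used in the proofs.

*Outline:* Section II gives the models and results. Section III constructs wiretap codes with strong secrecy. Sections IV–VI prove the theorems, and Section VII concludes.

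*Notation:* Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $D$ is Kullback–Leibler divergence. Squares, absolute values and inequalities of sequences are taken entrywise, and $y_+=\max(y,0)$. The real space $\ell^2=\ell^2(\mathbb Z)$ has norm $\|\cdot\|$.

## II. System Models and Main Results

### A. The DTPC with ISI

An *impulse response* is a nonzero, nonnegative, summable sequence $h=(h_k)_{k\ge0}$. Put
$$\alpha_B=\sum_k h_k,\qquad \bar h(d)=\sum_{k>d}h_k,\qquad \hat h(\omega)=\sum_kh_ke^{ik\omega},$$
$$(Hx)_t=\sum_kh_kx_{t-k},\qquad (H^*f)_t=\sum_kh_kf_{t+k}.$$
Fix $P_{\max}\in(0,\infty]$, $P_{\rm avg}\in(0,\infty)$ and a dark current $\lambda_B\ge0$. The admissible inputs of length $n$ form the set
$$\mathcal X_n=\Big\{x\in\mathbb R^n:\ 0\le x_t\le P_{\max},\ \sum_tx_t\le nP_{\rm avg}\Big\},$$
and are extended by zeros to $\mathbb Z$. Given $x$, the channel $W$ delivers to Bob the sequence $Y=(Y_t)_{t\ge1}$ of independent Poisson variables with means
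$$\mu_t(x)=\lambda_B+(Hx)_t .$$
Equivalently, the numbers of molecules released in slot $s$ and received in slot $s+k$ are independent Poisson variables with means $h_kx_s$, and dark counts are added. Our converses let Bob use all of $Y$. Our constructions use only $Y^n=(Y_1,\dots,Y_n)$.

Let $C_m$ be the supremum of $I(X^m;Y^m)$ over finitely valued inputs with $0\le X_t\le P_{\max}$ and $\mathbb E\sum_tX_t\le mP_{\rm avg}$. Put
$$C=\limsup_{m\to\infty}C_m/m .$$
Section IV shows that this is a limit, that $0<C<\infty$, and that $C$ is the Shannon capacity.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ RI code consists of distributions $Q_1,\dots,Q_N$ on $\mathcal X_n$ and measurable output sets $\mathcal D_1,\dots,\mathcal D_N$ such that
$$Q_iW(\mathcal D_i^c)\le\lambda_1,\qquad Q_jW(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$
The largest possible $N$ is denoted by $N(n,\lambda_1,\lambda_2)$.

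**Theorem 2.** If $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$, then
$$\lim_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)=C .$$

### B. The DTPWC with ISI

An eavesdropper $V=(g,\lambda_E)$ has an impulse response $g$ and a dark current $\lambda_E\ge0$. Define $\alpha_E,\bar g,\hat g,G,G^*$ as above. Eve observes the whole sequence $Z=(Z_t)_{t\ge1}$ of independent Poisson variables with means
$$\nu_t(x)=\lambda_E+(Gx)_t .$$
Let $\mathcal V$ be a nonempty set of eavesdroppers that is compact in the metric $\|g-g'\|_1+|\lambda_E-\lambda_E'|$.

**Definition 3.** An RI code is an SRI code with leakage $\delta$ if $\mathrm{TV}(Q_iV,Q_jV)\le\delta$ for all $i,j$ and all $V\in\mathcal V$. Its largest size is $N_S(n,\lambda_1,\lambda_2,\delta)$. The capacity $C_{\rm SID}$ is the supremum of the positive rates $\frac1n\log\log N$ attainable with $\lambda_1,\lambda_2,\delta\to0$. It is $0$ if there are none.

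This is the secrecy requirement of [1], [5]: the two error probabilities of any test by Eve add up to at least $1-\delta$.

**Definition 4.** For an eavesdropper $V$ and $f\in\ell^2$, put
$$\mathcal N(f)=\lambda_B\|G^*f\|^2-\lambda_E\|H^*f\|^2,$$
$$\psi(f)=G^*\big[(H^*f)^2\big]-H^*\big[(G^*f)^2\big],\qquad \mathcal S(f)=\sum_{s\in\mathbb Z}\psi_s(f)_+ .$$
The *critical peak power* is $P^*(V)=0$ if $\mathcal N$ takes a negative value. Otherwise it is
$$P^*(V)=\inf_{f:\ \mathcal S(f)>0}\frac{\mathcal N(f)}{\mathcal S(f)},\qquad\inf\emptyset=\infty .$$

**Theorem 5.** Let $\lambda_1,\lambda_2,\delta>0$ and $\lambda_1+\lambda_2<1$.

(a) If $P_{\max}>P^*(V)$ for every $V\in\mathcal V$, then $C_{\rm SID}=C$ and
$$\lim_{n\to\infty}\frac1n\log\log N_S(n,\lambda_1,\lambda_2,\delta)=C .$$
Moreover, for each $R<C$ there are $c>0$ and, for all large $n$, codes with $N\ge\exp(e^{nR})$ whose errors and leakage are at most $e^{-cn}$. They also satisfy $I(M;Z)\le e^{-cn}$ for every $V\in\mathcal V$ and every distribution of the message $M$.

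(b) If $P_{\max}\le P^*(V)$ for some $V\in\mathcal V$, then $C_{\rm SID}=0$. In fact,
$$N_S(n,\lambda_1,\lambda_2,\delta)=1\quad\text{for all }n\text{ whenever }\delta<(1-\lambda_1-\lambda_2)^2 .$$

The secrecy capacity for message transmission is positive in case (a), even under strong secrecy. It is zero in case (b), even under weak secrecy.

The model of [1] has one eavesdropper and $h=g=(1)$. There $\psi=0$, so $P^*=0$ if $\lambda_E>\lambda_B$, and $P^*=\infty$ otherwise. Thus Theorem 5 contains the dichotomy of [1].

The next theorem applies on both sides of the threshold.

**Theorem 6.** Let $\lambda_1,\lambda_2,\delta\ge0$ and $\epsilon>0$ with $\lambda_1+\lambda_2+2\epsilon<1$. If $N_S(n,\lambda_1,\lambda_2,\delta)$ is unbounded in $n$, then
$$\lim_{n\to\infty}\frac1n\log\log N_S(n,\lambda_1+\epsilon,\lambda_2+\epsilon,\delta)=C .$$

To evaluate $P^*=P^*(V)$, consider the condition
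$$(\lambda_E+a\alpha_E)|\hat h(\omega)|^2>(\lambda_B+a\alpha_B)|\hat g(\omega)|^2\quad\text{for some }\omega\text{ and some finite }a\in[0,P_{\max}].\tag{1}$$
It says that, around some constant input level, Bob has the better signal-to-noise ratio at some frequency.

**Theorem 7.**

(i) Condition (1) implies $P_{\max}>P^*$. The converse holds if $g=k*h$ for an impulse response $k$ with $\sum_jk_j\le1$. It also holds if $h=k*g$ for any impulse response $k$. In this last case, which includes all memoryless channels,
$$P^*=\begin{cases}0,&\alpha_B^2\lambda_E>\alpha_E^2\lambda_B,\\[2pt] \dfrac{\alpha_E^2\lambda_B-\alpha_B^2\lambda_E}{\alpha_B\alpha_E(\alpha_B-\alpha_E)},&\alpha_B^2\lambda_E\le\alpha_E^2\lambda_B\text{ and }\alpha_B>\alpha_E,\\[8pt] \infty,&\text{otherwise.}\end{cases}\tag{2}$$

(ii) Let $h$ and $g$ have finite length. Then $P^*=\infty$ if and only if $\lambda_E|\hat h|^2\le\lambda_B|\hat g|^2$ everywhere and the finite-dimensional quadratic form $\psi_0$ is negative semidefinite. Suppose that $\sum g_kz^k$ has a nonzero complex root that is not a root of $\sum h_kz^k$. Then $P^*<\infty$, and $P^*=0$ if also $\lambda_B=0$.

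(iii) Suppose $\sigma=\min_\omega(\lambda_B|\hat g|^2-\lambda_E|\hat h|^2)>0$. Let $\rho_m$ be the maximum of $\mathcal S(f)/\mathcal N(f)$ over nonzero $f$ supported on $\{1,\dots,m\}$, and put $w_m(h)=\sum_{j,l}h_jh_l\min(|j-l|/m,1)$. Then
$$0\le\frac1{P^*}-\rho_m\le\frac{(\alpha_E+\rho_m\lambda_E)w_m(h)+(\alpha_B+\rho_m\lambda_B)w_m(g)}{\sigma}.$$
The right side tends to $0$, and is $O(1/m)$ for responses of finite length.

Without memory, (2) agrees with the continuous-time less noisy condition in [14, Theorem 1]. Memory produces an additional effect.

**Example 8.** Let $h=(1)$, $g=(2\beta,\beta)$ with $\beta\ge3$, and $\lambda_E=0$. Eve collects $3\beta$ times as many signal molecules as Bob, and $|\hat g|\ge\beta|\hat h|$. Hence (1) fails for every $P_{\max}$.

Take $f_t=(-2)^t$ for $t\le0$ and $f_t=0$ for $t>0$. Then $G^*f$ equals $2\beta$ at $t=0$ and vanishes elsewhere. So $\mathcal N(f)=4\beta^2\lambda_B$, and $\psi_s(f)=6\beta\,4^s$ for $s<0$. Thus $\mathcal S(f)\ge2\beta$ and
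$$P^*\le2\beta\lambda_B .$$
Above this peak power, $C_{\rm SID}=C$. The shot noise of earlier pulses reaches Eve in a slot where it does not reach Bob, much like the artificial noise of [19].

## III. Strong Secrecy

### A. The threshold and Fisher information

Let $x\ge0$ be a bounded sequence on $\mathbb Z$. Let $v$ be finitely supported, with $|v|\le c_0x$ for some constant $c_0$. With $0/0=0$, define
$$J_B(x,v)=\sum_{t\in\mathbb Z}\frac{(Hv)_t^2}{\mu_t(x)},\qquad J_E(x,v)=\sum_{t\in\mathbb Z}\frac{(Gv)_t^2}{\nu_t(x)} .$$
The terms are bounded by the summable sequences $c_0H|v|$ and $c_0G|v|$.

**Lemma 9.** If $P_{\max}>P^*(V)$, then $J_B(x,v)>J_E(x,v)$ for some finitely supported $x,v$ with $|v|\le x$ and $\max_tx_t<P_{\max}$. If $P_{\max}\le P^*(V)$, then $J_B(x,v)\le J_E(x,v)$ for every pair as in the definition with $x\le P_{\max}$.

*Proof.* Exchanging the order of summation gives
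$$\Delta_x(f):=\sum_t\nu_t(x)(H^*f)_t^2-\sum_t\mu_t(x)(G^*f)_t^2=\sum_sx_s\psi_s(f)-\mathcal N(f).\tag{3}$$
The maximum over $x\in[0,a]^{\mathbb Z}$ is $a\mathcal S(f)-\mathcal N(f)$. Therefore
$$P_{\max}>P^*\iff\Delta_x(f)>0\ \text{ for some }f\in\ell^2\text{ and some bounded }x\text{ with }0\le x\le P_{\max}.\tag{4}$$

A bounded analytic function on the unit disc that is not identically zero has nonzero boundary values almost everywhere [20, Theorem 17.18]. Hence $\hat g\neq0$ almost everywhere. So $G$ and $G^*$ are injective on $\ell^2$, and both have dense range. Since $G$ is bounded, the images $Gv$ of finitely supported $v$ are dense as well.

If $x$ is bounded away from zero, then so are $\mu(x)$ and $\nu(x)$, and
$$J_B(x,v)=\max_{w\in\ell^2}\Big\{2\langle Hv,w\rangle-\sum_t\mu_t(x)w_t^2\Big\}.\tag{5}$$
The analogous formula holds for $J_E$. Restrict $w$ to the dense range of $G^*$ and use $GH=HG$. This gives
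$$J_B(x,v)=\sup_{f\in\ell^2}\Big\{2\langle Gv,H^*f\rangle-\sum_t\nu_t(x)(H^*f)_t^2+\Delta_x(f)\Big\}.\tag{6}$$

Suppose $P_{\max}\le P^*$. Then $\Delta_x\le0$ by (4), so (6) and the analogue of (5) give $J_B\le J_E$. For general $x$, apply this to $\max(x,\epsilon)$ and let $\epsilon\downarrow0$, using dominated convergence.

Suppose $P_{\max}>P^*$. Since $\psi(f)$ is summable, we can choose $x$ in (4) with values in $[\epsilon,a]$, where $0<\epsilon<a<P_{\max}$. Choose finitely supported $v^{(j)}$ such that $Gv^{(j)}$ tends in $\ell^2$ to the sequence $\nu_t(x)(H^*f)_t$. Then
$$J_E(x,v^{(j)})\to J_0:=\sum_t\nu_t(x)(H^*f)_t^2,$$
while (6) gives $\liminf_jJ_B(x,v^{(j)})\ge J_0+\Delta_x(f)>J_0$. Fix $v=v^{(j)}$ with $J_B>J_E$. By dominated convergence, the inequality survives if $x$ is set to zero outside a sufficiently large interval. Finally, scale $v$ so that $|v|\le x$. ∎

### B. Codes that tolerate stray molecules

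For $0<\epsilon<1$ and $A>0$, let $\mathcal E(m,\epsilon,A)$ be the set of vectors in $\mathbb N_0^m$ with at most $\epsilon m$ nonzero entries and sum at most $Am$. Consider the distribution with mass $1-\epsilon$ at $0$ and $\epsilon^2(1-\epsilon)^{j-1}$ at $j\ge1$. Under its $m$-fold product, each such vector has probability at least $\epsilon^{2\epsilon m}(1-\epsilon)^{(A+1)m}$. Hence
$$|\mathcal E(m,\epsilon,A)|\le e^{m\gamma(\epsilon,A)},\qquad\gamma(\epsilon,A)=2\epsilon\log\frac1\epsilon+(A+1)\log\frac1{1-\epsilon},\tag{7}$$
and $\gamma(\epsilon,A)\to0$ as $\epsilon\to0$.

Call a transmission code of length $n$ *$c$-robust* if the following holds for every message. With probability at least $1-e^{-cn}$, the decoder recovers the message from $Y^n+s$ simultaneously for all $s\in\mathbb N_0^n$ with $\|s\|_1\le cn$.

**Lemma 10.** Let $U$ be finitely valued, let $x(U)$ be an input of length $b$, and let $\tilde Y$ be the resulting $Y^b$. Suppose
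$$4\bar h(d)\,\mathbb E\|x(U)\|_1<\epsilon b,\qquad0<r<I(U;\tilde Y)-2b\gamma(\epsilon,1).$$
Put $\ell=\lfloor n/(b+d)\rfloor$ and draw at most $e^{r\ell}$ words independently from $P_U^\ell$. Send each letter $u$ as a frame consisting of $x(u)$ followed by $d$ zeros. Then, for some $c>0$ and all large $n$, there is a decoder that meets the requirement of $c$-robustness when the probability is also taken over the codebook.

*Proof.* Bob keeps the first $b$ slots of each frame. His counts are $\tilde Y^\ell+S$, where $\tilde Y^\ell$ is the output of the memoryless channel $U\to\tilde Y$, and $S$ counts molecules from earlier frames. These molecules have delay greater than $d$. Given the word, $\|S\|_1$ is Poisson with mean at most $\bar h(d)$ times the total input.

Apply Chernoff's bound first to the total input and then to $\|S\|_1$. Except with exponentially small probability, $\|S\|_1\le\epsilon b\ell/2$. In that case $S+s\in\mathcal E:=\mathcal E(b\ell,\epsilon,1)$ whenever $s\in\mathbb N_0^{b\ell}$ and $\|s\|_1\le\epsilon b\ell/2$.

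Let $\imath$ be the information density of the memoryless channel, with value $-\infty$ at impossible outputs. Choose $r'$ with $r+2b\gamma(\epsilon,1)<r'<I(U;\tilde Y)$. On receiving $y$, the decoder looks for the unique message whose word $u$ satisfies $\imath(u;y-s')\ge\ell r'$ for some $s'\in\mathcal E$.

The single-letter density is bounded above and satisfies $\mathbb Ee^{-\imath}\le1$. By Chernoff's bound, the true word has $\imath(u;\tilde Y^\ell)\ge\ell r'$ except with exponentially small probability. Another word $u'$ can pass only if $\imath(u';\tilde Y^\ell+s''-s')\ge\ell r'$ for some $s',s''\in\mathcal E$. Since $u'$ is independent of $\tilde Y^\ell$, Markov's inequality bounds this probability by $|\mathcal E|^2e^{-\ell r'}$. A union bound over the words and (7) finish the proof. ∎

### C. A wiretap code for a neighborhood of eavesdroppers

If $U$ is uniform on $\{\pm1\}$ and $0<\mathbb E\Lambda^2<\infty$, then the Pinsker and Cauchy–Schwarz inequalities give
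$$I(U;\Lambda)\ge\tfrac12\mathbb E\big[\mathbb E[U|\Lambda]^2\big]\ge\frac{(\mathbb E[U\Lambda])^2}{2\,\mathbb E\Lambda^2}.\tag{8}$$

**Lemma 11.** Let $P_{\max}>P^*(V)$. There are a neighborhood $\mathcal U$ of $V$ and $c>0$ with the following property. For all large $n$, there is a $c$-robust code with at least $e^{cn}$ messages and encoding distributions $Q_a$ on $\mathcal X_n$ such that, for each $V'\in\mathcal U$, some distribution $\Gamma_{V'}$ satisfies
$$\max_aD(Q_aV'\,\|\,\Gamma_{V'})\le e^{-cn}.$$

*Proof.* Take $x,v$ from Lemma 9 and shift them to positive times.

*Step 1: a stronger eavesdropper.* For $\eta>0$, put
$$g^\eta=(g-\eta)_+,\qquad\lambda^\eta=(\lambda_E-\eta)_+,\qquad\rho=\eta+\|g-g^\eta\|_1 .$$
Then $g^\eta$ has finite length. Let $G^\eta$ and $J_E^\eta$ correspond to $(g^\eta,\lambda^\eta)$. As $\eta\downarrow0$, dominated convergence gives $\rho\to0$ and $J_E^\eta(x,v)\to J_E(x,v)$. Fix $\eta$, and then $b$, so that $x$ and $G^\eta x$ are supported in $\{1,\dots,b\}$ and
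$$J:=\sum_{t=1}^b\frac{(Hv)_t^2}{\mu_t(x)}>J':=J_E^\eta(x,v)+\rho\|x\|_1 .$$

Let $U$ be uniform on $\{\pm1\}$, and put $x(U)=x+\theta Uv$ with $0<\theta<1$. Given $U$, let $\tilde Z$ consist of $2b$ independent Poisson counts with means
$$\lambda^\eta+(G^\eta x(U))_t\quad\text{and}\quad\rho\,x(U)_t,\qquad1\le t\le b .$$

Let $\mathcal U$ be the open ball of radius $\eta$ around $V$. Every $V'=(g',\lambda')\in\mathcal U$ satisfies $g'\ge g^\eta$, $\|g'-g^\eta\|_1\le\rho$ and $\lambda'\ge\lambda^\eta$. Its entire output can be simulated from the variables $\tilde Z$ of all frames. Keep the counts of the first group. Delay each molecule of the second group by $k$ slots with probability $(g'_k-g_k^\eta)/\rho$, and discard it with the remaining probability. Then add the missing dark counts. By data processing, it suffices to prove the divergence bound for the memoryless channel $U\to\tilde Z$.

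*Step 2: Bob's advantage.* Apply (8) to
$$\Lambda=\sum_{t=1}^b\frac{(Hv)_t}{\mu_t(x)}\big(\tilde Y_t-\mu_t(x)\big).$$
Here $\mathbb E[U\Lambda]=\theta J$ and $\mathbb E\Lambda^2=J+\theta^2J^2$.

For Eve, $I(U;\tilde Z)$ is at most the average divergence of $P_{\tilde Z|U}$ from the law of $\tilde Z$ at $\theta=0$. For $|y|\le\theta$, the divergences $D(\mathrm{Poi}(m(1\pm y))\|\mathrm{Poi}(m))$ have average
$$m\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac{my^2}{2(1-\theta^2)} .$$
Since $|v|\le x$, we obtain
$$I(U;\tilde Y)\ge\frac{\theta^2J}{2(1+\theta^2J)},\qquad I(U;\tilde Z)\le\frac{\theta^2J'}{2(1-\theta^2)} .$$
Fix $\theta$ so small that $I(U;\tilde Y)>I(U;\tilde Z)$ and $(1+\theta)x\le P_{\max}$. Choose $\epsilon,r_0,r$ with
$$I(U;\tilde Z)<r_0<r<I(U;\tilde Y)-2b\gamma(\epsilon,1).$$
Then choose $d$ with $4\bar h(d)\|x\|_1<\epsilon b$ and $2\|x\|_1\le(b+d)P_{\rm avg}$. Lemma 10 applies, and all its words give inputs in $\mathcal X_n$.

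*Step 3: randomization.* Put $L=\lceil e^{r_0\ell}\rceil$. Assign $L$ random words to each of $\lfloor e^{r\ell}/L\rfloor$ messages, and let the encoder pick one of them uniformly. Let $\jmath$ be the information density of $(U,\tilde Z)$, and $\jmath_\ell$ a sum of $\ell$ independent copies. As in [18], Jensen's inequality over the $L-1$ unsent words gives, for $0<\tau\le1$,
$$\mathbb E\,D\big(P_{\tilde Z^\ell|a}\,\|\,P_{\tilde Z}^\ell\big)\le\mathbb E\log\Big(1+\frac{e^{\jmath_\ell}}L\Big)\le\frac{(\mathbb Ee^{\tau\jmath})^\ell}{\tau L^\tau}.$$
Since $\jmath\le\log2$, we have $\tau^{-1}\log\mathbb Ee^{\tau\jmath}\to I(U;\tilde Z)<r_0$ as $\tau\downarrow0$. So the bound is exponentially small for some fixed $\tau$.

For each message, add this divergence to the failure probability in Lemma 10. Fix a codebook for which the average of these sums is exponentially small, and keep the better half of the messages. ∎

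## IV. Proof of Theorems 2 and 6

### A. Direct part

The average mean of $Y_1,\dots,Y_m$ is at most $\lambda_B+\alpha_BP_{\rm avg}$. Since the geometric distribution maximizes entropy for a given mean, $C<\infty$.

For positivity, take $X_t=a(1+U_t)$ with independent uniform signs and small $a>0$, and fix $k$ with $h_k>0$. Then $I(X^m;Y^m)\ge\sum_{t\le m-k}I(U_t;Y_{t+k})$. Also $\mathbb E[U_tY_{t+k}]=ah_k$, and $\mathbb EY_{t+k}^2$ is bounded. So (8) gives $C>0$.

**Lemma 12.** For $0<R<C$ there are $c>0$ and, for all large $n$, a $c$-robust code with at least $e^{nR}$ words in $\mathcal X_n$.

*Proof.* Choose $\epsilon$ with $R+2\gamma(\epsilon,1)<C$, and $d\ge1$ with $4P_{\rm avg}\bar h(d)<\epsilon$. For some large $b$, an input $U=X^b$ allowed in the definition of $C_b$ satisfies
$$I(X^b;Y^b)-2b\gamma(\epsilon,1)>(b+d)R .$$
Apply Lemma 10 with $\lfloor e^{r\ell}\rfloor$ words, where $r$ lies strictly between the two sides. Since $\mathbb E\|X^b\|_1<(b+d)P_{\rm avg}$, a word violates the power constraint with exponentially small probability. Count this as a failure too. Fix a codebook with exponentially small average failure probability, and keep its better half. ∎

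Together with Fano's inequality, Lemma 12 shows that $C$ is the Shannon capacity.

We use colorings as in [4], [5]. For $q\ge3$ and $L\ge1$, there are maps $\phi_1,\dots,\phi_N:\{1,\dots,L\}\to\mathbb Z_q$ with
$$N\ge e^{L/(3q)},\qquad|\{j:\phi_i(j)=\phi_{i'}(j)\}|\le2L/q\quad(i\ne i').\tag{9}$$
Indeed, by Chernoff's bound, a random map agrees with a given one in more than $2L/q$ places with probability at most $e^{-L/(3q)}$. Greedy selection gives (9).

Assume the hypothesis of Theorem 6, and take an SRI code with $q\ge6/\epsilon$ messages. Approximate its finitely many decoding sets by cylinder sets, and append zeros to the inputs. This gives a code of some length $n_0$ that is decoded from $Y^{n_0}$. Its errors have grown by at most $\epsilon/3$, and its leakage is unchanged.

Take also a code from Lemma 12 of length $n-n_0$ with $L\ge e^{(n-n_0)R}$ words. To send $i$, draw $j$ uniformly from $\{1,\dots,L\}$. Send $\phi_i(j)$ with the first code, and then $j$ with the second. To test $i'$, Bob decodes $\hat j$ and applies the first code's test for $\phi_{i'}(\hat j)$.

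The first part contributes a Poisson number of stray molecules with bounded mean. By robustness, $\hat j=j$ with probability $1-o(1)$. So the errors are at most
$$\lambda_1+\epsilon/3+o(1)\quad\text{and}\quad\lambda_2+\epsilon/3+2/q+o(1).$$
Given $j$, Eve sees the output of the first code plus an independent sequence whose law does not depend on $i$. Data processing and convexity show that the leakage is at most $\delta$. By (9), $\log\log N\ge nR-O(1)$. This proves the lower bound in Theorem 6.

Lemma 12 shows that $N(n,\lambda_1/2,\lambda_2/2)$ is unbounded when $\lambda_1,\lambda_2>0$. Taking $\delta=1$ and a small $\epsilon$ gives the lower bound in Theorem 2.

### B. Strong converse

Since $N_S\le N$, it suffices to bound the size of an RI code with fixed $\lambda_1+\lambda_2<1$.

*Step 1: removing the memory.* Fix $\epsilon\in(0,1)$ and put $A=2\alpha_BP_{\rm avg}$. Choose $\eta>0$ and a multiple $a_0$ of $\eta$ with $\alpha_B\eta+P_{\rm avg}/a_0\le\epsilon/2$. Every sufficiently large $m$ satisfies
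$$a_0\sum_kh_k\min(k/m,1)\le\epsilon/2 .$$
Fix such an $m$. By appending zeros, we may assume $n=\ell m$. Divide time into frames of length $m$. For $x\in\mathcal X_n$, put $x'_t=\min(\eta\lfloor x_t/\eta\rfloor,a_0)$.

Split Bob's molecules into three groups, which are independent given $x$:

- $\tilde Y\in\mathbb N_0^n$ counts, by arrival slot, the dark counts and the molecules due to $x'$ that arrive within their own frame.
- $S_t$ counts the molecules due to $x'_t$ that arrive after their own frame.
- $S'_t$ counts all arriving molecules due to $x_t-x'_t$.

The output $Y$ can be simulated from $(\tilde Y,S,S')$ without knowing $x$, by drawing the missing delays and the dark counts after slot $n$.

The expected number of nonzero entries of $S$ is at most
$$\ell a_0\sum_{d=0}^{m-1}\bar h(d)=na_0\sum_kh_k\min(k/m,1)\le\epsilon n/2 .$$
At most $nP_{\rm avg}/a_0$ entries of $x$ exceed $a_0$. So the corresponding expectation for $S'$ is at most $n\alpha_B\eta+nP_{\rm avg}/a_0\le\epsilon n/2$. Both $\|S\|_1$ and $\|S'\|_1$ are Poisson with mean at most $An/2$. By Chebyshev's inequality, $S$ and $S'$ lie in $\mathcal E:=\mathcal E(n,\epsilon,A)$ with probability $1-O(1/n)$, uniformly in $x$.

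Let the sender draw $S$ and $S'$, replacing a vector outside $\mathcal E$ by zero. The encoders become distributions $P_i$ on a set $\mathcal T$ of triples $u=(x',s,s')$, with $\log|\mathcal T|=O(n)$. The channel $\tilde W:u\mapsto(\tilde Y,s,s')$ then satisfies
$$\mathrm{TV}(P_i\tilde W,P_j\tilde W)\ge1-\lambda_1-\lambda_2-o(1)\qquad(i\ne j).\tag{10}$$

*Step 2: a reference distribution.* The frames of $x'$ lie in a fixed finite set $\mathcal F$ and pass independently through the $m$-slot channel $W_m$. Let $\pi$ be their empirical distribution. The variable
$$\log\frac{W_m^\ell(\tilde Y|x')}{(\pi W_m)^\ell(\tilde Y)}$$
has mean $\ell I(\pi,W_m)\le\ell C_m$.

Its variance is at most $\ell(|\mathcal F|+1)$. Indeed, the information density $\imath$ of $(\pi,W_m)$ is at most $\log(1/\pi(z))$ at input $z$, and $\pi(z)\log^2\pi(z)\le1$. Its negative part has second moment at most $\mathbb Ee^{-\imath}\le1$.

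Average $(\pi W_m)^\ell$ uniformly over the at most $(\ell+1)^{|\mathcal F|}$ empirical distributions. Let $\Gamma$ be the product of this average with the uniform distribution on $\mathcal E^2$. Put
$$\Theta=\exp\big(n[C_m/m+2\gamma(\epsilon,A)+\epsilon]\big),\qquad\tilde W_0(y|u)=\tilde W(y|u)\,\mathbf 1\{\tilde W(y|u)\le\Theta\Gamma(y)\}.$$
By Chebyshev's inequality and (7), $\tilde W_0(\cdot|u)$ has mass $1-o(1)$, uniformly in $u$.

*Step 3: counting.* We follow [16], [17]. Let $\hat P_i$ be the empirical distribution of $L=\lceil n\Theta\rceil$ independent samples from $P_i$. Bounding the variance at each $y$ and applying Cauchy–Schwarz gives
$$\mathbb E\|\hat P_i\tilde W_0-P_i\tilde W_0\|_1\le\sum_y\sqrt{\frac{\Theta\,\Gamma(y)\,P_i\tilde W_0(y)}L}\le\frac1{\sqrt n}.$$
So the samples can be fixed with $\mathrm{TV}(\hat P_i\tilde W,P_i\tilde W)=o(1)$, uniformly in $i$. By (10), the $\hat P_i$ are distinct for large $n$. Hence $N\le|\mathcal T|^L$, and
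$$\limsup_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)\le\frac{C_m}m+2\gamma(\epsilon,A)+\epsilon .$$
Letting $m\to\infty$ and then $\epsilon\to0$ gives the bound $\liminf_mC_m/m\le C$. This proves Theorems 2 and 6. Comparison with the direct part also shows that $C_m/m$ converges. ∎

## V. Proof of Theorem 5

### A. Above the threshold

The upper bound follows from Theorem 2. For the construction, cover $\mathcal V$ by finitely many neighborhoods $\mathcal U_1,\dots,\mathcal U_p$ from Lemma 11. Given $0<R<R'<C$, choose $\beta>0$ with $(1-2p\beta)R'>R$.

A block starts with the $p$ codes of Lemma 11. Each has length $\lfloor\beta n\rfloor$ and is followed by equally many zeros. The remaining slots carry a code from Lemma 12 with $L\ge e^{(1-2p\beta)nR'}$ words. Every part obeys the power constraints, so the whole block does.

Put $q=\lceil e^{\zeta n}\rceil$. Here $\zeta>0$ is so small that each wiretap code has at least $q$ messages and $(1-2p\beta)R'-\zeta>R$. For large $n$, (9) supplies $N\ge\exp(e^{nR})$ colorings.

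To send $i$, draw $j$ uniformly from $\{1,\dots,L\}$. Draw $a_1,\dots,a_p\in\mathbb Z_q$ uniformly subject to
$$a_1+\dots+a_p=\phi_i(j).$$
Send $a_l$ with the $l$-th wiretap code and $j$ with the last code. Bob decodes all parts, and accepts $i'$ if $\sum_l\hat a_l=\phi_{i'}(\hat j)$.

*Reliability.* Given the input, the number of molecules arriving in a later part than their own is Poisson with mean at most $nP_{\rm avg}\bar h(\lfloor\beta n\rfloor)=o(n)$. It exceeds any fixed positive multiple of $n$ with exponentially small probability. By robustness, all parts are decoded correctly except with exponentially small probability. By (9), the error of the second kind contains only the additional term $2/q$.

*Secrecy.* Let $V\in\mathcal U_l$. The collection $\Omega=(j,(a_{l'})_{l'\ne l})$ is uniformly distributed, whatever $i$ is. Given $i$ and $\Omega$, the share $a_l$ is fixed. Eve then sees the shifted output of the $l$-th code plus an independent sequence whose law depends only on $\Omega$.

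Lemma 11, data processing and joint convexity therefore give a distribution $\Gamma$, independent of $i$, with
$$D(Q_iV\|\Gamma)\le e^{-c'n}\quad\text{for all }i .$$
The constant $c'>0$ can be chosen uniformly over $\mathcal V$, because $p$ is finite. Thus $I(M;Z)\le e^{-c'n}$ for every message distribution. Pinsker's inequality bounds the leakage by $\sqrt2\,e^{-c'n/2}$.

Using the shares to carry an ordinary message from $\mathbb Z_q$ gives a strongly secure transmission code of rate $\zeta>0$. This proves (a).

### B. At or below the threshold

**Lemma 13.** Let $P_{\max}\le P^*(V)$. Let $X$ be a random input in $\mathcal X_n$, and let $U$ be a bounded real variable that is conditionally independent of the outputs given $X$. Write $\Phi(\cdot)=\mathbb E\big[\mathbb E[U|\,\cdot\,]^2\big]$. Then $\Phi(Y)\le\Phi(Z)$.

*Proof.* Scale $U$ so that $|U|\le1$, and fix $T\ge n$. Given $(U,X)$, let $Y^{(1)},\dots,Y^{(k)},Z^{(1)},\dots,Z^{(k)}$ be independent vectors of independent Poisson counts. Their means are $\mu_t(X)/k$ and $\nu_t(X)/k$, respectively, for $1\le t\le T$.

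We first evaluate one such vector. Put
$$U_0=U-\mathbb EU,\qquad\bar x=\mathbb EX,\qquad v=\mathbb E[U_0X],$$
so that $|v|\le2\bar x$. Then
$$\operatorname{Var}\mathbb E[U|Y^{(1)}]=\sum_y\frac{\big(\mathbb E[U_0\mathbf 1\{Y^{(1)}=y\}]\big)^2}{\Pr\{Y^{(1)}=y\}} .$$
The sum $\sum_{t\le T}\mu_t(X)$ is at most $T\lambda_B+\alpha_BnP_{\rm avg}$. Hence the following estimates, as $k\to\infty$, are uniform over all laws of $(U,X)$.

The term $y=0$ is $O(k^{-2})$, because $\mathbb EU_0=0$. The terms with $\|y\|_1\ge2$ total at most $4\Pr\{\|Y^{(1)}\|_1\ge2\}=O(k^{-2})$. For the $t$-th unit vector $y$,
$$\Pr\{Y^{(1)}=y\}=\frac{\mu_t(\bar x)}k\big(1+O(1/k)\big),\qquad\mathbb E[U_0\mathbf 1\{Y^{(1)}=y\}]=\frac{(Hv)_t+O(\mu_t(\bar x)/k)}k .$$
Since $|(Hv)_t|\le2\mu_t(\bar x)$, it follows that
$$\operatorname{Var}\mathbb E[U|Y^{(1)}]=\frac1k\sum_{t=1}^T\frac{(Hv)_t^2}{\mu_t(\bar x)}+O(k^{-2}).$$
The analogous formula holds for Eve. The terms of $J_E(\bar x,v)$ with $t>T$ total at most $4nP_{\rm avg}\bar g(T-n)$. Lemma 9 therefore gives
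$$\Phi(Y^{(1)})-\Phi(Z^{(1)})\le\frac{4nP_{\rm avg}\bar g(T-n)}k+O(k^{-2}).\tag{11}$$

The sum $\sum_jY^{(j)}$ is distributed as $Y^T$ and is a sufficient statistic for $(Y^{(1)},\dots,Y^{(k)})$. The same holds for Eve. Put $\Omega_j=(Y^{(1)},\dots,Y^{(j-1)},Z^{(j+1)},\dots,Z^{(k)})$. Telescoping gives
$$\Phi(Y^T)-\Phi(Z^T)=\sum_{j=1}^k\big[\Phi(\Omega_j,Y^{(j)})-\Phi(\Omega_j,Z^{(j)})\big].$$
Apply (11) to the conditional law of $(U,X)$ given $\Omega_j$, and average. Letting $k\to\infty$ yields
$$\Phi(Y^T)-\Phi(Z^T)\le4nP_{\rm avg}\bar g(T-n).$$
Now let $T\to\infty$ and use martingale convergence. ∎

Suppose an SRI code has two messages. Let a uniform sign $U$ select one of them. Then $\mathbb E|\mathbb E[U|Y]|=\mathrm{TV}(Q_1W,Q_2W)$, and likewise for Eve. Hence
$$(1-\lambda_1-\lambda_2)^2\le\big(\mathbb E|\mathbb E[U|Y]|\big)^2\le\Phi(Y)\le\Phi(Z)\le\mathbb E|\mathbb E[U|Z]|\le\delta .$$
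This proves (b).

For the secrecy capacity, take input laws $P,Q$ and put $R_s=(1-s)P+sQ$, where $0<s<1$. Lemma 13 with $X\sim R_s$ and $U=(dP/dR_s)(X)$ gives
$$\chi^2(PW\|R_sW)\le\chi^2(PV\|R_sV).$$
Direct integration shows that $D(PW\|QW)=\int_0^1\chi^2(PW\|R_sW)\,ds/s$, and likewise for $V$. Thus $D(PW\|QW)\le D(PV\|QV)$. Consequently $I(M;Y)\le I(M;Z)$ for every code, and Fano's inequality excludes any positive weakly secure rate. ∎

*Remark.* The exponent $2$ in (b) cannot be lowered in general. Take
$$h=(a),\quad g=(2a^2),\quad\lambda_B=\log(1+e^{-a}),\quad\lambda_E=0,\quad P_{\max}=P_{\rm avg}=1 .$$
For small $a$, (2) gives $P^*=2\lambda_B/(1-2a)>1$. Use one slot, inputs $0$ and $1$, and decoding sets $\{Y_1=0\}$ and $\{Y_1>0\}$. Then $1-\lambda_1-\lambda_2=\tanh(a/2)$, while the leakage is at most $2a^2$.

## VI. Proof of Theorem 7

(i) For the constant input $x\equiv a$, Parseval's identity turns (3) into
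$$\Delta_x(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big[(\lambda_E+a\alpha_E)|\hat h|^2-(\lambda_B+a\alpha_B)|\hat g|^2\Big]|\hat f|^2\,d\omega .$$
The bracket is continuous and even. So (1) holds exactly when a constant $x$ can be used in (4). This proves sufficiency.

Let $K$ be convolution with $k$, and put $\kappa=\sum_jk_j$. By Cauchy–Schwarz, $(K^*u)^2\le\kappa K^*(u^2)$.

If $g=k*h$ and $\kappa\le1$, put $u=H^*f$. Then
$$\psi(f)=H^*\big[K^*(u^2)-(K^*u)^2\big]\ge0 .$$
By (3), replacing $x$ by the constant $\sup_tx_t$ does not decrease $\Delta_x(f)$. Hence (1) is necessary.

If $h=k*g$, then $\kappa=\alpha_B/\alpha_E$. With $u=G^*f$,
$$\psi(f)=G^*\big[(K^*u)^2-K^*(u^2)\big]\le(\kappa-1)H^*(u^2).$$
Thus $\mathcal S(f)\le(\kappa-1)_+\alpha_B\|u\|^2$. Also $\mathcal N(f)\ge(\lambda_B-\kappa^2\lambda_E)\|u\|^2$. So $a\mathcal S(f)>\mathcal N(f)$ forces
$$a(\kappa-1)_+\alpha_B>\lambda_B-\kappa^2\lambda_E .$$
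This is (1) at $\omega=0$, at level $a$ if $\kappa>1$ and at level $0$ otherwise. Solving for $a$ gives (2).

(ii) By definition, $P^*=\infty$ exactly when $\mathcal N\ge0$ and $\mathcal S\equiv0$. By Parseval's identity and shift invariance, these are the two stated conditions.

Let $z$ be a root as in the statement, and fix $s$ with $g_s>0$. Put $f_t=\operatorname{Re}(wz^t)$ on a sufficiently long interval around $0$, and $f_t=0$ elsewhere. Then $G^*f$ vanishes on the support of $h$. For a suitable $w\in\mathbb C$,
$$(H^*f)_s=\operatorname{Re}\Big(wz^s\sum_jh_jz^j\Big)\neq0 .$$
Hence $\psi_0(f)>0$, and $P^*<\infty$. If $\lambda_B=0$, then $\mathcal N(f)\le0$, so $P^*=0$.

(iii) Here $\mathcal N(f)\ge\sigma\|f\|^2$ and $\mathcal S(f)\le\alpha_E\alpha_B^2\|f\|^2$. Therefore
$$\rho_m\le\frac1{P^*}=\sup_{f\ne0}\frac{\mathcal S(f)}{\mathcal N(f)}<\infty .$$
For $\xi\in\{0,1\}^{\mathbb Z}$, the quadratic form $\sum_s\xi_s\psi_s(f)-\rho_m\mathcal N(f)$ has the symmetric matrix
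$$\Xi=H\operatorname{diag}(G\xi+\rho_m\lambda_E)H^*-G\operatorname{diag}(H\xi+\rho_m\lambda_B)G^* .$$
By the definition of $\rho_m$ and shift invariance, every principal block of $\Xi$ on $m$ consecutive indices is negative semidefinite.

Average the block-diagonal parts of $\Xi$ over the $m$ partitions of $\mathbb Z$ into intervals of length $m$. The result has entries $\Xi_{tu}(1-|t-u|/m)_+$ and is negative semidefinite. Its difference from $\Xi$ is symmetric, with absolute row sums at most
$$e_m=(\alpha_E+\rho_m\lambda_E)w_m(h)+(\alpha_B+\rho_m\lambda_B)w_m(g).$$
Hence $\langle f,\Xi f\rangle\le e_m\|f\|^2\le e_m\mathcal N(f)/\sigma$. Maximizing over $\xi$ gives $\mathcal S(f)\le(\rho_m+e_m/\sigma)\mathcal N(f)$, as claimed. Finally, $w_m\to0$ by dominated convergence, and $w_m=O(1/m)$ for responses of finite length. ∎

## VII. Conclusions

The capacity theorems of [1] for the DTPC and the DTPWC extend to all nonzero, nonnegative, summable impulse responses and to compact sets of eavesdroppers, without degradedness. The peak power decides whether secure identification is possible. The average power only affects the value of the capacity.

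As usual for channels with memory, $C$ is a multi-letter limit; computable bounds for finite memory are given in [7]. Random channel states and colluding eavesdroppers were not treated here. When $P_{\max}\le P^*$, the exact set of error and leakage levels that allow unboundedly many messages also remains open.
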